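# Small Moment Matrices for cop-SOS Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse moment relaxations over the nonnegative orthant are tight when the objective is a sum of cop-SOS convex blocks. For a block of degree $d$ in $w$ variables, they use a matrix of order about $w^{\lceil d/2\rceil}$. We ask how much of this matrix is needed. We prove that polynomially many matrices of order $O(w^{\lfloor d/4\rfloor})$ already give a tight relaxation. A cubic that is convex on the orthant needs only $2w+1$ second-order cones. A cop-SOS convex quartic form needs only one linear matrix inequality of order $4w+1$, which is optimal up to a constant factor. We also show that three is the largest degree for which polynomially many matrices of bounded order suffice.

**Keywords:** cop-SOS convex, moment relaxation, second-order cone, semidefinite representation

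**MSC 2020:** 90C23, 90C22, 90C25

## 1. Introduction

Consider the linearly constrained problem

$$
\left\{\begin{array}{cl}
\min\limits_{x\in\mathbb R^n} & f(x)=f_1(x_{\Delta_1})+\cdots+f_m(x_{\Delta_m})\\
\text{s.t.} & Ax=b,\quad Cx\ge c,\quad x\ge0 .
\end{array}\right.
\tag{1.1}
$$

The sets $\Delta_i$ cover $\{1,\dots,n\}$. Each $f_i$ is a polynomial of degree at most $d$ in the $n_i=|\Delta_i|$ variables of its block, where $d\ge3$. We write $K$ for the feasible set and $f_{min}$ for the optimal value.

Zhong, Zhou, Nie and Tang [21] call a polynomial $p$ in $w$ variables *cop-SOS convex* if

$$
\nabla^2p(x)=P_0(x)P_0(x)^T+\sum_{l=1}^w x_lP_l(x)P_l(x)^T
\tag{1.2}
$$

for some matrix polynomials $P_l$. If the first term suffices, $p$ is *SOS convex*. They prove that a sparse moment relaxation of (1.1) is tight when every $f_i$ is cop-SOS convex. They also observe that (1.2) holds for every cubic that is convex on the orthant.

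In that work, sparsity makes the matrices small and convexity makes the relaxation tight. Each block still carries a full moment matrix, of order $\binom{n_i+\lceil d/2\rceil}{n_i}$. This paper studies the following question.

> *Does cop-SOS convexity itself allow smaller matrices, when the block has no further structure?*

Exact relaxations for SOS convex polynomials are due to Helton and Nie [9] and Lasserre [12]. Nie [17] treated Hessians in a quadratic module. These constructions also use full moment matrices. Smaller ones are known when the polynomial has a small Newton polytope [10], or is separable plus quadratic [2]. For cubics, Ahmadi and Zhang [3] find local minimizers by semidefinite programs whose matrices have order linear in the number of variables. To the best of our knowledge, no general reduction of the exponent was known for higher degrees.

**Contributions.** We show that the order can always be reduced to about its square root. Constants in $O(\cdot)$ depend only on $d$.

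- We give a tight relaxation of (1.1) that uses $O(n_i^{\lceil d/2\rceil})$ matrices of order $O(n_i^{\lfloor d/4\rfloor})$ for the $i$th block. The order is at most $2n_i+2$ for $d\le7$. For $d\le6$, the matrices of a block can be merged into a closed-form barrier with parameter at most $4n_i+2$. See Theorems 3.2 and 3.4.
- If $f$ is a cubic that is convex on the orthant, then (1.1) is a second-order cone program with $2n+1$ cones. No sparsity is required. See Theorem 4.1.
- Every cop-SOS convex quartic form has an exact relaxation in the first and second moments alone. Its epigraph needs a matrix of order at most $4w+1$, and almost always at least $w/2$. See Theorems 4.3 and 5.1.
- From degree four on, a representation by polynomially many matrices can require order $w^{1/4-o(1)}$. See Theorem 5.2.

Section 2 fixes notation. Section 3 constructs the relaxation, and Section 4 treats cubics and quartic forms. Lower bounds are proved in Section 5, and Section 6 concludes.

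## 2. Preliminaries

*Notation.* Unless (1.1) is being discussed, $x$ and $u$ have $w$ entries. We set $x_0=u_0=1$. The vector $[x]_s$ lists the $\binom{w+s}{w}$ monomials of degree at most $s$. A truncated multi-sequence (tms) $y=(y_\alpha)_{|\alpha|\le d}$ defines the linear functional $\mathscr R_y(x^\alpha)=y_\alpha$, which acts entrywise on matrices. We write

$$
\langle p,y\rangle=\mathscr R_y(p),\qquad \pi(y)=(y_{e_1},\dots,y_{e_w}).
$$

### 2.1. Semidefinite representations

A set has an *$(s,N)$-representation* if it is an affine image of

$$
\{\xi:\ \mathcal A_1(\xi)\succeq0,\ \dots,\ \mathcal A_N(\xi)\succeq0\},
$$

where the $\mathcal A_j$ are affine symmetric matrix functions of order at most $s$. Linear equations may be added, since they can be eliminated. A second-order cone constraint

$$
\|z\|^2\le t\tau,\qquad t,\tau\ge0,\qquad z\in\mathbb R^k,
$$

has a $(2,k)$-representation: write $t=\sum t_i$ with $z_i^2\le t_i\tau$ and $t_i,\tau\ge0$. The set we want to represent is

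$$
\operatorname{epi}_+(p)=\{(u,t):\ u\ge0,\ p(u)\le t\}.
$$

### 2.2. The first order remainder

Let $D_p(x,u)=p(x)-p(u)-\nabla p(u)^T(x-u)$. If $y_0=1$ and $u=\pi(y)$, then

$$
\langle p,y\rangle-p(u)=\langle D_p(\cdot,u),y\rangle .
\tag{2.1}
$$

The next lemma is the standard argument of [9, 17, 21]. What we need from it is the bound on the *joint* degree in $(x,u)$.

**Lemma 2.1.** *Let $p$ be cop-SOS convex of degree at most $d$. Then*

$$
D_p(x,u)=\sum_{j\in J}x_{l_j}\,u_{r_j}\,g_j(x,u)^2,
\tag{2.2}
$$

*where $|J|=O(w^{\lceil d/2\rceil})$ and each term has degree at most $d$ in $(x,u)$. For each $j$, at least one of the indices $l_j,r_j\in\{0,\dots,w\}$ is zero.*

*Proof.* The trace of (1.2) is $\sum_{l=0}^w x_l\|P_l\|_F^2$. The leading forms of its summands are nonnegative on the orthant, so they cannot cancel. Hence each summand has degree at most $d-2$. With $z=tx+(1-t)u$, Taylor's formula gives

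$$
D_p=\int_0^1(1-t)\sum_{l=0}^w z_l\,\|P_l(z)^T(x-u)\|^2\,dt
=\sigma_0+\sum_{l=1}^w(x_l\sigma_l+u_l\tau_l).
$$

Each $\sigma_l$ and $\tau_l$ is an integral of sums of squares in $(x,u)$, so it has a positive semidefinite Gram matrix. The Gram matrix of $\sigma_0$ is indexed by monomials of degree at most $\lfloor d/2\rfloor$. The others are indexed by monomials of degree at most $\lceil d/2\rceil-1$. Factoring these $2w+1$ matrices gives (2.2) and the bound on $|J|$. ∎

## 3. The folded moment relaxations

For a fixed $u$, the square $g_j(\cdot,u)^2$ tests the moment matrix on one vector. We show that these vectors stay in a small subspace as $u$ varies. The viewpoint is that of cone factorizations [7], and the splitting of monomials is the one in the Croot–Lev–Pach lemma [4].

Put

$$
s_0=\lfloor d/4\rfloor,\qquad s_1=\cdots=s_w=\lfloor (d-3)/4\rfloor .
$$

Checking the four residues of $d$ modulo $4$ gives

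$$
\lfloor d/2\rfloor\le2s_0+1,\qquad \lfloor (d-1)/2\rfloor\le s_0+s_1+1 .
$$

Therefore $\deg g_j\le s_{l_j}+s_{r_j}+1$ in (2.2). A monomial of $g_j$ whose degree in $x$ exceeds $s_{l_j}$ has degree at most $s_{r_j}$ in $u$. So we can write

$$
g_j(x,u)=[x]_{s_{l_j}}^T\,v_j(u)+q_j(x)^T\,[u]_{s_{r_j}},
\tag{3.1}
$$

where $v_j,q_j$ are polynomial vectors, $\deg q_j\le\deg g_j$, and every monomial of $q_j$ has degree greater than $s_{l_j}$. Define

$$
M_l[y]=\mathscr R_y\big(x_l[x]_{s_l}[x]_{s_l}^T\big),\quad
Y_j[y]=\mathscr R_y\big(x_{l_j}[x]_{s_{l_j}}q_j^T\big),\quad
Z_j[y]=\mathscr R_y\big(x_{l_j}q_jq_j^T\big).
$$

All polynomials here have degree at most $d$. The *folded moment matrices* of $p$ are

$$
F_j[y]=\begin{bmatrix}M_{l_j}[y]&Y_j[y]\\ Y_j[y]^T&Z_j[y]\end{bmatrix},\qquad j\in J .
$$

They suffice for Jensen's inequality.

**Lemma 3.1.** *If $y_0=1$, $u=\pi(y)\ge0$ and every $F_j[y]\succeq0$, then $p(u)\le\langle p,y\rangle$.*

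*Proof.* By (2.1), (2.2) and (3.1),

$$
\langle p,y\rangle-p(u)=\sum_{j\in J}u_{r_j}
\begin{bmatrix}v_j(u)\\ [u]_{s_{r_j}}\end{bmatrix}^T
F_j[y]
\begin{bmatrix}v_j(u)\\ [u]_{s_{r_j}}\end{bmatrix}.
\tag{3.2}
$$

Every term is nonnegative. ∎

For problem (1.1), let $y$ be indexed by the monomials of degree at most $d$ that are supported in some $\Delta_i$. Let $y_{\Delta_i}$ be its part for the $i$th block, and let $F_{ij}$, $j\in J_i$, be the folded moment matrices of $f_i$. We propose the relaxation

$$
\left\{\begin{array}{cl}
\min & \sum_{i=1}^m\langle f_i,y_{\Delta_i}\rangle\\
\text{s.t.} & y_0=1,\quad \pi(y)\in K,\\
& F_{ij}[y_{\Delta_i}]\succeq0,\quad j\in J_i,\ \ i=1,\dots,m .
\end{array}\right.
\tag{3.3}
$$

**Theorem 3.2.** *Assume every $f_i$ is cop-SOS convex. Then the optimal value of (3.3) is $f_{min}$, and $\pi$ maps the minimizers of (3.3) onto those of (1.1). The $i$th block contributes $O(n_i^{\lceil d/2\rceil})$ matrices, each of order at most*

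$$
2\binom{n_i+\lfloor d/4\rfloor}{n_i}.
$$

*Proof.* For $u\in K$, the tms $y_\alpha=u^\alpha$ makes each $F_{ij}$ a nonnegative multiple of a matrix $zz^T$. So it is feasible, and its objective value is $f(u)$. Conversely, Lemma 3.1 shows that each feasible $y$ has objective value at least $f(\pi(y))$, and $\pi(y)\in K$. These two facts give the claims on values and minimizers. The sizes follow from Lemma 2.1 and $s_l\le s_0$. ∎

*Remark 3.3.* If $p$ is SOS convex, we may take all $l_j=r_j=0$, and Lemma 3.1 then holds without $u\ge0$. The lemma also applies to constraints $p(x)\le0$, relaxed as $\langle p,y\rangle\le0$. Thus the same reduction holds for the SOS convex programs of [9, 12].

Having many matrices need not increase the interior-point iteration bound, because they share the corners $M_l$. Let $U_r$ have as columns an orthonormal basis of

$$
\operatorname{span}\{q_j(x):\ x\in\mathbb R^w,\ r_j=r\}.
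$$

When all $M_l[y]\succ0$, define

$$
T_r[y]=U_r^T\Big(\sum_{j:\,r_j=r}\big(Z_j-Y_j^TM_{l_j}^{-1}Y_j\big)\Big)U_r,\qquad r=0,\dots,w .
$$

Empty matrices are omitted. Let $\Omega$ be the cone of all $y$ with every $M_l[y]\succ0$ and every $T_r[y]\succ0$.

**Theorem 3.4.** *Let $p$ be cop-SOS convex of degree at most $d$.*

(i) *For every $u\ge0$,*
$$p(u)=\min\{\langle p,y\rangle:\ y\in\overline\Omega,\ y_0=1,\ \pi(y)=u\}.$$

(ii) *The function $-\sum_l\log\det M_l[y]-\sum_r\log\det T_r[y]$ is a (possibly degenerate) self-concordant barrier for $\overline\Omega$, with parameter at most*
$$2\binom{w+s_0}{w}+2w\binom{w+s_1}{w}.$$
*For $d\le6$, this is at most $4w+2$.*

*Proof.* (i) Let $y\in\Omega$ with $y_0=1$. Then $u=\pi(y)>0$, since $u_l$ is a diagonal entry of $M_l$. Minimizing each term of (3.2) over the vector in the place of $v_j(u)$ gives

$$
\langle p,y\rangle-p(u)\ \ge\ \sum_r u_r\,[u]_{s_r}^TU_rT_r[y]U_r^T[u]_{s_r}\ \ge\ 0 .
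$$

The inequality $\langle p,y\rangle\ge p(\pi(y))$ extends to $y\in\overline\Omega$ with $y_0=1$, by scaling and continuity.

Now fix $u\ge0$, and let $y$ be the tms of the uniform distribution on $u+[0,\epsilon]^w$. Then every $M_l[y]\succ0$. For a vector $\zeta$,

$$
\zeta^T\big(Z_j-Y_j^TM_{l_j}^{-1}Y_j\big)\zeta
=\min_v\ \big\langle x_{l_j}\big(q_j^T\zeta+v^T[x]_{s_{l_j}}\big)^2,\,y\big\rangle .
$$

This is positive unless $q_j^T\zeta\equiv0$, because $q_j$ has only monomials of degree greater than $s_{l_j}$. A nonzero $\zeta$ in the range of $U_r$ has $q_j^T\zeta\not\equiv0$ for some $j$ with $r_j=r$. Hence $y\in\Omega$. Letting $\epsilon\to0$ gives $[u]_d\in\overline\Omega$, and this tms attains the value $p(u)$.

(ii) We use the compatibility theorem of Nesterov and Nemirovski [16], in the form of [15, Theorem 5.4.4] and [6, Theorem 3.3]. Let $\Phi$ be a self-concordant barrier with parameter $\nu$. Let $\Xi$ be a $C^3$ map from its domain to symmetric matrices of order $k$. Suppose that, in every direction,

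$$
\Xi''\preceq0,\qquad \Xi'''\preceq-3\,(\Phi'')^{1/2}\,\Xi'' .
\tag{3.4}
$$

Then $\Phi-\log\det(\Xi-Z)$, with a new matrix variable $Z$, is a self-concordant barrier with parameter $\nu+k$.

Treat the $M_l$ and $Y_j$ as independent variables. Take $\Phi=-\sum_l\log\det M_l$, and let $\Xi$ be block diagonal with blocks $-\sum_{r_j=r}U_r^TY_j^TM_{l_j}^{-1}Y_jU_r$. For a direction $(\dot M,\dot Y)$, put $W=\dot Y-\dot MM^{-1}Y$. Since $Y+t\dot Y=(M+t\dot M)M^{-1}Y+tW$, we have

$$
(Y+t\dot Y)^T(M+t\dot M)^{-1}(Y+t\dot Y)=(\text{affine in }t)+t^2W^T(M+t\dot M)^{-1}W .
$$

The second and third derivatives at $t=0$ are $2W^TM^{-1}W$ and $-6W^TM^{-1}\dot MM^{-1}W$. As $\pm\dot M_l\preceq(\Phi'')^{1/2}M_l$, condition (3.4) holds term by term. Both $\nu$ and $k$ are at most $\sum_{l=0}^w\binom{w+s_l}{w}$.

Finally, substitute the linear functions $M_l[y]$, $Y_j[y]$, and for $Z$ the block diagonal matrix with blocks $-\sum_{r_j=r}U_r^TZ_j[y]U_r$. Since $\Omega\neq\emptyset$, this preserves the barrier property. ∎

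**Example 3.5.** For one block with $20$ variables, the table compares the lowest order relaxation of [21], with its log-determinant barrier, against our bounds.

| degree $d$ | 3 | 4 | 5, 6 | 7 | 8 |
|---|---|---|---|---|---|
| largest matrix in [21] | 231 | 231 | 1771 | 10626 | 10626 |
| largest matrix in (3.3) | 2 | 42 | 42 | 42 | 462 |
| barrier parameter for [21] | 651 | 651 | 6391 | 46046 | 46046 |
| barrier parameter in Theorem 3.4 | 42 | 82 | 82 | 882 | 1302 |

Unlike the relaxation in [21], ours takes the certificate (1.2) as input. For $d\ge4$, finding it is a semidefinite program unless it is known from the model. This is done once for each block and does not involve the linear constraints.

## 4. Cubics and quartic forms

In two cases the relaxation can be made much smaller still.

### 4.1. Cubics

Write a cubic as $p(x)=p_3(x)+x^TH_0x+(\text{affine})$, where $H_0$ is symmetric and $p_3(x)=\mathcal H(x,x,x)$ for a symmetric tensor $\mathcal H$. Let $H_l=\mathcal H(e_l,\cdot,\cdot)$ for $l\ge1$. Then $\nabla^2p=2H_0+6\sum_{l\ge1}x_lH_l$. So $p$ is convex on $\mathbb R^w_+$ exactly when $H_l=B_l^TB_l$ for some matrices $B_0,\dots,B_w$.

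**Theorem 4.1.** *Let the cubic $p$ be convex on $\mathbb R_+^w$. For every $u\ge0$,*

$$
p_3(u)=\left\{\begin{array}{cl}
\min\limits_{t_l,\,z_l} & t_1+\cdots+t_w\\
\text{s.t.} & \|z_l\|^2\le t_lu_l,\quad t_l\ge0,\qquad l=1,\dots,w,\\
& \|B_lu\|^2\le e_l^T\sum_{j=1}^wB_j^Tz_j,\qquad l=1,\dots,w .
\end{array}\right.
\tag{4.1}
$$

*Consequently, if $f$ is a cubic that is convex on $\mathbb R^n_+$, then (1.1) is a second-order cone program with $2n+1$ cones, each of dimension at most $n+2$.*

*Proof.* Note that $p_3(u)=\sum_lu_l\|B_lu\|^2$. Take $z_l=u_lB_lu$ and $t_l=u_l\|B_lu\|^2$. The symmetry of $\mathcal H$ gives

$$
e_l^T\sum_jB_j^Tz_j=\sum_ju_j\,e_l^TH_ju=\mathcal H(u,e_l,u)=\|B_lu\|^2 .
$$

So this point is feasible, with value $p_3(u)$. For any feasible point,

$$
p_3(u)\le u^T\sum_jB_j^Tz_j
\le\sum_j\sqrt{t_ju_j}\,\|B_ju\|
\le\frac12\sum_jt_j+\frac12p_3(u).
$$

This proves (4.1). Its $2w$ constraints are second-order cone constraints jointly in $(u,t,z)$. One more cone handles the quadratic part $\|B_0u\|^2$. ∎

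The first group of constraints in (4.1) is the familiar device for matrix-fractional functions [14, 16]. Only the sum $f$ must be convex, and only Cholesky factorizations are needed. For a dense cubic with $n=100$, the program has at most $10{,}201$ variables. The moment relaxation of order two has $4{,}598{,}126$.

**Example 4.2.** Let

$$
p=4(x_1^3+x_2^3+x_3^3)+3\sum_{i\ne j}x_i^2x_j-3x_1x_2x_3 .
$$

It has a negative coefficient, so it is not a sum of cubes of linear forms that are nonnegative on the orthant. However,

$$
x^TH_1x=\big(2x_1+\tfrac12x_2+\tfrac12x_3\big)^2+\tfrac34(x_2-x_3)^2,
$$

and $H_2,H_3$ follow by symmetry. Thus (4.1) represents $p$ with six cones of dimension four.

### 4.2. Quartic forms

For a quartic form, $h^T\nabla^2p(u)h$ is symmetric in $u$ and $h$; see [1] for another use of this fact. It lets us remove all moments of degrees three and four.

**Theorem 4.3.** *A quartic form $p$ is cop-SOS convex if and only if there are symmetric matrices $S_1,\dots,S_k$, with $k\le w(w+1)/2$, such that*

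$$
p(x)=\sum_j(x^TS_jx)^2
\quad\text{and}\quad
\sum_j(u^TS_ju)(h^TS_jh)\ \text{ is a sum of squares.}
\tag{4.2}
$$

*In that case $p$ is SOS convex, and for every $u\in\mathbb R^w$,*

$$
p(u)=\min\Big\{\sum_j\langle S_j,X\rangle^2:\ \begin{bmatrix}1&u^T\\u&X\end{bmatrix}\succeq0\Big\}.
\tag{4.3}
$$

*Moreover, $\operatorname{epi}_+(p)$ has a $(4w+1,1)$-representation.*

*Proof.* Whenever $p=\sum_j(x^TS_jx)^2$, differentiation gives

$$
h^T\nabla^2p(u)h=8\sum_j(u^TS_jh)^2+4\sum_j(u^TS_ju)(h^TS_jh).
\tag{4.4}
$$

So (4.2) implies that $p$ is SOS convex.

Conversely, assume (1.2). As in the proof of Lemma 2.1, $P_0$ is affine and the other $P_l$ are constant. Taking the part of (1.2) of degree two, we get

$$
h^T\nabla^2p(u)h=12\sum_j\big(u^T(S_j+K_j)h\big)^2,
$$

with $S_j$ symmetric and $K_j$ skew-symmetric. Exchange $u$ and $h$, and average the two identities:

$$
h^T\nabla^2p(u)h=12\sum_j(u^TS_jh)^2+12\sum_j(u^TK_jh)^2 .
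\tag{4.5}
$$

Setting $u=h=x$ and using Euler's identity gives $p=\sum_j(x^TS_jx)^2$. Comparing (4.4) with (4.5) then gives

$$
\sum_j(u^TS_ju)(h^TS_jh)=\sum_j(u^TS_jh)^2+3\sum_j(u^TK_jh)^2 .
$$

This proves (4.2). Both conditions in (4.2) depend only on the quadratic form $Q(X)=\sum_j\langle S_j,X\rangle^2$ on symmetric matrices. Diagonalizing $Q$ gives $k\le w(w+1)/2$.

By (4.2), the matrix $\nabla Q(uu^T)=2\sum_j(u^TS_ju)S_j$ is positive semidefinite. Since $Q$ is convex, $X\succeq uu^T$ implies

$$
Q(X)\ge Q(uu^T)+\langle\nabla Q(uu^T),X-uu^T\rangle\ge p(u).
$$

Equality holds at $X=uu^T$, so (4.3) follows.

Finally, we use the standard lift of a Euclidean ball; see [13] on the size of such lifts. Arrange the numbers $\langle S_j,X\rangle$, padded with zeros, in a $w\times w$ matrix $W(X)$. Then $(u,t)\in\operatorname{epi}_+(p)$ if and only if there are $X,R$ with $t=\operatorname{tr}R$ and

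$$
\begin{bmatrix}1&u^T\\u&X\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}R&W(X)\\W(X)^T&I_w\end{bmatrix}\succeq0,\qquad
\operatorname{diag}(u)\succeq0 .
$$

The orders add up to $4w+1$. ∎

**Example 4.4.** The choice of squares in (4.3) matters. For $p=(x_1^2+x_2^2)^2$, the single matrix $S_1=I$ satisfies (4.2). The decomposition $p=(x_1^2-x_2^2)^2+(2x_1x_2)^2$ does not. With it, the feasible matrix $X=\|u\|^2I$ gives the value $0$ for every $u$.

## 5. Lower bounds

The bounds in this section hold for all semidefinite representations, whether or not they come from moments.

### 5.1. The total order

We first show that the order in Theorem 4.3 is optimal up to a constant factor. The proof is a transcendence degree count, as used for polytopes in [8].

**Theorem 5.1.** *For almost every cop-SOS convex quartic form $p$ in $w$ variables, each $(s,1)$-representation of $\operatorname{epi}_+(p)$ has $s\ge w/2$.*

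*Proof.* Fourth powers of linear forms are SOS convex and span all quartic forms. So the cone of cop-SOS convex quartic forms has interior points. Almost all of its members have coefficients that are algebraically independent over $\mathbb Q$. Let $p$ be one of them.

Suppose $\operatorname{epi}_+(p)$ is an affine image of $\{\xi\in\mathbb R^k:\mathcal A(\xi)\succeq0\}$, and put $\nu=s(s+1)/2$. The epigraph contains no line, so the affine map is constant along the kernel of the linear part of $\mathcal A$. We may therefore assume $w+1\le k\le\nu$. Then $\mathcal A$ and the affine map have at most $2\nu(\nu+1)$ coefficients in total. Let $\Bbbk$ be the field they generate.

For rational $u\ge0$, the number $p(u)=\min\{t:(u,t)\in\operatorname{epi}_+(p)\}$ is defined by a first order formula over $\Bbbk$. By the Tarski–Seidenberg theorem, it is algebraic over $\Bbbk$. By interpolation, so is every coefficient of $p$. Hence

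$$
\frac{(w+1)^4}{24}\le\binom{w+3}{4}\le2\nu(\nu+1)\le\frac{(s+1)^4}{2}.
$$

This gives $2(s+1)>w+1$, so $2s\ge w$. ∎

### 5.2. The largest order

Next we show that Theorem 4.1 has no analogue in higher degrees. For an $n\times n$ matrix $X$, let $\|X\|_d$ be the $\ell_d$ norm of its singular values. The proof adapts the hypercontractivity method that Fawzi [5] and Song and Parrilo [19] used for the semidefinite cone. We need three standard facts.

- **(F1)** If $\psi$ has degree at most two in independent uniform signs and $\theta\ge2$, then $\|\psi\|_{L^\theta}\le(\theta-1)\|\psi\|_{L^2}$ [18, Theorem 9.21].
- **(F2)** Let $C_i$ be symmetric matrices of order at most $L$ with $\sum C_i^2\preceq\sigma^2I$. For independent uniform signs $G_i$, the event $\sum G_iC_i\not\succeq-\tau I$ has probability at most $Le^{-\tau^2/(2\sigma^2)}$ [20, Theorem 1.2].
- **(F3)** A uniform $n\times n$ sign matrix has spectral norm at most $7\sqrt n$ with probability above $1/2$. Indeed, the norm is at most twice the maximum of the bilinear form over two $\frac14$-nets of size at most $9^n$. Hoeffding's inequality bounds the failure probability by $81^ne^{-49n/8}<1/2$.

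**Theorem 5.2.** *Let $d\ge4$ be even. The form $p(X^+,X^-)=\|X^+-X^-\|_d^d$, in $w=2n^2$ variables, is SOS convex. If $\operatorname{epi}_+(p)$ has an $(s,N)$-representation, then*

$$
s\,\ln^3(4sN+4)\ \ge\ \frac{n^{1-2/d}}{7000}.
$$

*In particular, for $d=4$, polynomially many matrices require $s=\Omega(w^{1/4}/\ln^3w)$, and matrices of bounded order require $N\ge\exp(\Omega(w^{1/12}))$.*

*Proof.* For symmetric $Z$, let $\mathsf L,\mathsf R$ be left and right multiplication by $Z$. They are commuting self-adjoint operators. The second derivative of $\operatorname{tr}Z^d$ in a symmetric direction $H$ is $d\,\langle H,\phi(\mathsf L,\mathsf R)H\rangle$, where

$$
\phi(\alpha,\beta)=\frac{\alpha^{d-1}-\beta^{d-1}}{\alpha-\beta}.
$$

This binary form is nonnegative, so $\phi=\phi_1^2+\phi_2^2$. The second derivative is thus $d\sum_i\|\phi_i(\mathsf L,\mathsf R)H\|_F^2$, a sum of squares. Taking $Z=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$ with $X=X^+-X^-$ shows that $p$ is SOS convex.

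*Step 1: dual certificates.* Fixing $t=1$ in the epigraph gives an $(s,N)$-representation of the unit ball,

$$
\{X:\|X\|_d\le1\}=\{X(\xi):\ \mathcal A_j(\xi)\succeq0,\ j=1,\dots,N\}.
$$

Restrict $\xi$ to the affine hull of the feasible set, and compress each $\mathcal A_j$ to its range at a relative interior point. The system is then strictly feasible. Add the scalar block $\mathcal A_0=1$, and put $L=sN+1$.

For $\omega=(a,b)\in\{\pm1\}^n\times\{\pm1\}^n$, we have $|a^TXb|\le n$ on the ball. Semidefinite duality gives matrices $B_j(\omega)\succeq0$ with

$$
n-a^TX(\xi)b=\sum_{j=0}^N\langle B_j(\omega),\mathcal A_j(\xi)\rangle .
\tag{5.1}
$$

Restrict each $B_j(\omega)$ to the sum of its ranges over all $\omega$, and compress $\mathcal A_j$ in (5.1) accordingly. Let $B(\omega)=\operatorname{diag}(B_0(\omega),\dots,B_N(\omega))$. Its order is at most $L$.

*Step 2: normalization.* Let $\mu$ be the uniform distribution of $\omega$. Following [11], let $\nu$ be a probability distribution that maximizes $\det\mathbb E_\nu B$. Differentiating toward a point mass gives $\operatorname{tr}\big((\mathbb E_\nu B)^{-1}B(\omega)\big)\le L$. Hence $B(\omega)\preceq L\,\mathbb E_\nu B$.

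Put $V=\mathbb E_\mu B+\mathbb E_\nu B$ and $\tilde B=V^{-1/2}BV^{-1/2}$. Then $\tilde B$ is block diagonal, and

$$
\mathbb E_\mu\tilde B\preceq I,\qquad 0\preceq\tilde B(\omega)\preceq LI .
$$

*Step 3: a variance bound.* Let $C_{\alpha\beta}=\mathbb E_\mu[a_\alpha b_\beta\tilde B]$, $\Lambda=\ln(4L)$ and $\theta=1+\Lambda$. Take unit vectors $v,v'$ in one block. The function $\psi=v^T\tilde Bv'$ satisfies $\mathbb E_\mu|\psi|\le1$ and $|\psi|\le L$.

Put $\psi_2=\sum_{\alpha,\beta}(v^TC_{\alpha\beta}v')\,a_\alpha b_\beta$. Hölder's inequality and (F1) give

$$
\|\psi_2\|_{L^2}^2=\mathbb E_\mu[\psi\psi_2]\le L^{1/\theta}\|\psi_2\|_{L^\theta}\le e\Lambda\,\|\psi_2\|_{L^2}.
$$

Thus $\sum_{\alpha,\beta}(v^TC_{\alpha\beta}v')^2\le e^2\Lambda^2$. Summing over an orthonormal basis of vectors $v'$ for the block, we obtain

$$
\sum_{\alpha,\beta}C_{\alpha\beta}^2\preceq e^2s\Lambda^2I .
$$

*Step 4: conclusion.* Let $\tau=(2e^2s\Lambda^3)^{1/2}$, so that the probability in (F2) is at most $1/4$. By (F2) and (F3), some sign matrix $G$ satisfies

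$$
\tau I+\sum_{\alpha,\beta}G_{\alpha\beta}C_{\alpha\beta}\succeq0,
\qquad \|G\|_d\le\gamma:=7n^{1/2+1/d}.
$$

Define the linear functional

$$
\mathcal L(\varphi)=\tau\,\mathbb E_\mu\varphi+\tau\,\mathbb E_\nu\varphi+\mathbb E_\mu[(a^TGb)\varphi].
$$

The first property of $G$ says that $\mathcal L(B)\succeq0$. By the second, there is a feasible $\xi$ with $X(\xi)=G/\gamma$. Applying $\mathcal L$ to (5.1) yields

$$
0\le\mathcal L\big(n-a^TGb/\gamma\big)\le\tau n+2\tau n-n^2/\gamma .
$$

Hence $\tau\ge n^{1/2-1/d}/21$. Since $2e^2\cdot21^2<7000$, the theorem follows. ∎

## 6. Conclusions

Cop-SOS convexity makes moment relaxations smaller as well as tight. Matrices of order $O(w^{\lfloor d/4\rfloor})$ always suffice. Polynomially many second-order cones suffice for the whole class exactly when $d\le3$. For quartic forms, the worst-case order of a single matrix inequality is $\Theta(w)$.

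Two questions remain open. For $d\ge4$, we have not determined the best exponent of the largest order when polynomially many matrices are allowed. For quartics it lies between $1/4$ and $1$. We also do not know whether one matrix of order $O(w)$ suffices for nonhomogeneous quartics.

## References

1. Ahmadi, A.A., Blekherman, G. and Parrilo, P.A.: Convex ternary quartics are SOS-convex. Preprint (2024).
2. Ahmadi, A.A., Dibek, C. and Hall, G.: Sums of separable and quadratic polynomials. arXiv:2105.04766.
3. Ahmadi, A.A. and Zhang, J.: Complexity aspects of local minima and related notions. arXiv:2008.06148.
4. Croot, E., Lev, V.F. and Pach, P.P.: Progression-free sets in $\mathbb Z_4^n$ are exponentially small. Ann. of Math. 185 (2017).
5. Fawzi, H.: On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
6. Fawzi, H. and Saunderson, J.: Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581.
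7. Gouveia, J., Parrilo, P.A. and Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013).
8. Gouveia, J., Robinson, R.Z. and Thomas, R.R.: Worst-case results for positive semidefinite rank. Math. Program. 153 (2015).
9. Helton, J.W. and Nie, J.: Semidefinite representation of convex sets. Math. Program. 122, 21–64 (2010).
10. Helton, J.W. and Nie, J.: Structured semidefinite representation of some convex sets. arXiv:0802.1766.
11. Kiefer, J. and Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. 12 (1960).
12. Lasserre, J.B.: Convexity in semialgebraic geometry and polynomial optimization. SIAM J. Optim. 19, 1995–2014 (2009).
13. Li, G. and Shu, K.: Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089.
14. Lobo, M.S., Vandenberghe, L., Boyd, S. and Lebret, H.: Applications of second-order cone programming. Linear Algebra Appl. 284, 193–228 (1998).
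15. Nesterov, Y.: Lectures on Convex Optimization. Second edition. Springer, Cham (2018).
16. Nesterov, Y. and Nemirovski, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994).
17. Nie, J.: First order conditions for semidefinite representations of convex sets defined by rational or singular polynomials. arXiv:0806.4721.
18. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014).
19. Song, D. and Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
20. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).
21. Zhong, S., Zhou, J., Nie, J. and Tang, X.: Sparse copositive polynomial optimization. arXiv:2604.00180.
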